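# Incomplete Boundary Queries Make Read-Once Formulas as Hard as Arbitrary Formulas

Claude

*Autonomous unpublished manuscript*

**Abstract.** An incomplete boundary query is a membership query that may be answered "don't know" when the instance is close to the boundary of the target. Sloan and Turán learned zero–one threshold functions from such queries. They asked whether this extends to read-once disjunctions of these functions, or to all read-once threshold formulas, possibly with the help of equivalence queries.

We show that it extends to disjunctions, with or without negations, and that it fails for formulas already at boundary radius 1. Monotone read-once threshold formulas of depth 2 require $2^{\Omega(n)}$ boundary and proper equivalence queries. With arbitrary circuits as hypotheses, an efficient learner for monotone read-once AND/OR formulas would give an efficient learner for all Boolean formulas, and hence would invert RSA. The proofs use random formulas, called ladders, for which boundary queries can be answered without revealing where any variable occurs.

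## 1 Introduction

Read-once formulas are a central example of the power of membership queries. From random examples they are as hard to learn as arbitrary formulas [11]. Yet Angluin, Hellerstein and Karpinski [3] learned monotone read-once AND/OR formulas from membership queries alone, and nonmonotone ones after adding equivalence queries. Bshouty et al. [6] extended this to zero–one threshold gates.

These algorithms depend on instances whose classification changes when one bit is flipped, and such borderline instances are the ones a teacher is least likely to classify. Blum et al. [5] modeled this difficulty with *incomplete boundary queries* (IBQ), which may go unanswered near the boundary of the target. They also defined a harsher model in which the answers there may be wrong. They gave algorithms for intersections of two halfspaces and for some subclasses of monotone DNF. One would like to know whether every efficient query algorithm can be adapted to such a teacher.

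Sloan and Turán [12] used split hypergraphs to learn a single zero–one threshold function from IBQs of any constant radius. Their first open problem asks about read-once disjunctions of these functions, about read-once threshold formulas, and about the nonmonotone versions of both. They expected that equivalence queries would be needed. Timár [14] later answered their combinatorial questions about split hypergraphs, but to our knowledge the learning problem has remained open. Disjunctions of threshold functions have been studied with a perfect teacher [10]. There are also cryptographic separations for teachers whose omissions are random [9], a setting in which the location of the boundary plays no role.

In this paper we answer the question, negatively for formulas and positively for disjunctions.

Our main result is that *at radius 1, learning monotone read-once formulas is as hard as learning arbitrary formulas from a perfect teacher* (Theorem 6). The reduction is unconditional. It applies to AND/OR formulas and to threshold formulas, and it adds only a constant to the depth. Threshold formulas of depth 3 are already as hard as DNF. Under standard cryptographic assumptions, therefore, neither of the algorithms of [3, 6] has a counterpart in the IBQ model, and no general conversion of query algorithms to this model exists.

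When the hypotheses of equivalence queries are themselves read-once threshold formulas, no assumption is needed: *depth 2 requires $2^{\Omega(n)}$ queries* (Theorem 4). For radius 1, the hard targets are majorities of four variables and three threshold functions. In contrast, *read-once disjunctions of threshold functions are learnable in polynomial time for every constant radius* (Theorem 9).

The lower bounds rest on the following observation. Suppose a threshold gate reads a secret random sample from a large block of variables. Unless the density of ones in the block is close to the gate's threshold, the value of the gate can be predicted without knowing the sample. Now take several copies of a formula built from such gates, with staggered thresholds. On any query at most one copy is unpredictable. A small formula on top makes each copy worth only one bit flip, so the teacher may say "don't know" whenever the unpredictable copy matters. All the copies together are worth many bit flips, so the learner must still find out what they compute.

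Several ingredients come from earlier work. Hiding a random partition by concentration is familiar from lower bounds for submodular optimization [8, 13]. Replacing repeated and negated variables by new ones goes back to Kearns et al. [11]. Our handling of proper equivalence queries follows Angluin's method of approximate fingerprints [2]. The last section lists some questions that remain open.

## 2 Definitions

The *distance to the boundary* of an instance $x$ is its Hamming distance to the nearest instance on which the target $f$ has the other value. We call $x$ *$R$-deep* if this distance exceeds $R$. A hypothesis is *$R$-correct* if it agrees with $f$ on all $R$-deep instances.

A teacher of *radius $r$* and *margin $R\ge r$* answers two kinds of queries. To $\mathrm{IBQ}(x)$ it replies $f(x)$, except that it may reply $*$ if $x$ is not $r$-deep. To an equivalence query $h$ it replies with an $R$-deep counterexample, or with "yes" if there is none. Replies that obey these rules are *legal*. The learner must output an $R$-correct hypothesis against every such teacher, with probability at least $2/3$ if it is randomized. Both $r$ and $R$ are constants. Hypotheses are Boolean circuits unless stated otherwise.

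The model of [5, 12] has $R=r$, and our algorithms work in that model. Our lower bounds hold for radius 1 and every margin $R\geq 1$. Since a reply that is legal for radius 1 is legal for every radius, they apply to the original model for every $r\ge1$. They also apply to teachers who lie near the boundary, as one sees by changing each $*$ to 1.

### 2.1 Terminology for Formulas

The gate $Th_k$ outputs 1 if at least $k$ of its inputs are 1. We allow any integer $k$, so constants are included. A *threshold formula* is a tree of such gates with literals at the leaves. An *AND/OR formula* uses only conjunctions and disjunctions. A formula is *read-once* if no variable occurs twice, and *monotone* if no variable is negated. Its *size* is its number of leaves. The zero–one threshold formulas of [12] are the monotone read-once threshold formulas.

We identify an instance with the set of variables that it sets to 1. We write $x\oplus Q$ for $x$ with the variables in $Q$ flipped.

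We use Hoeffding's inequality in the following form. The average of $L$ independent $0$–$1$ variables, or of $L$ draws without replacement from a $0$–$1$ population, deviates from its mean by $\delta$ or more with probability at most $2e^{-2L\delta^2}$.

## 3 Cushions and Ladders

Fix the margin $R$. All our hard targets have the form
$$f(z,x)=G(z,u_1(x),\dots,u_m(x)), \tag{1}$$
where $G$ is a fixed monotone read-once formula of constant size. Write $G(z;j)$ for its value when the first $j$ of the $u_i$ are 1 and the others are 0. We call $G$ a *cushion* if it has two properties.

1. If $G(z;j)\ne G(z;j+1)$, then each of these two values can be changed by flipping one bit of $z$.
2. There is a $z^*$ such that $G(z;0)=0$ and $G(z;m)=1$ for every $z$ within distance $R$ of $z^*$.

**Lemma 1.** *There is a cushion consisting of one threshold gate, and there is an AND/OR cushion of depth 3.*

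*Proof.* For the first, let $m=2R+1$ and
$$G=Th_{m+1}(z_1,\dots,z_{m+1},u_1,\dots,u_m).$$
If $G(z;j)\neq G(z;j+1)$, then $|z|=m-j$, so $z$ contains both a 0 and a 1. This gives property 1. For property 2, take $|z^*|=R+1$. Every $z$ within distance $R$ of it has $1\le|z|\le m$.

For the second, arrange $m=(R+1)^2$ indices in $R+1$ rows of equal length, and let
$$G=\bigvee_{\text{rows }I}\ \bigwedge_{i\in I}\bigl(z_i\wedge(z_i'\vee u_i)\bigr).$$
If changing $u_i$ changes $G$, then $z_i=1$ and $z'_i=0$, and flipping one of these two bits has the same effect. Let $z^*$ set every $z_i$ to 1 and every $z_i'$ to 0. After at most $R$ flips some row is untouched, and every row still has some $z_i'=0$. This gives property 2. □

A *ladder* on a variable set $X$ consists of random monotone read-once formulas $u_1,\dots,u_m$ on pairwise disjoint subsets of $X$, together with fixed Boolean functions $g_1,\dots,g_{m-1}$. We put $g_0\equiv1$ and $g_m\equiv0$. A ladder and a cushion define a random monotone read-once formula (1).

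For a given outcome of the $u_i$, call $x$ *regular* if
$$g_i(x)\le u_i(x)\le g_{i-1}(x)\qquad(1\le i\le m).$$
Call $x$ *$b$-stable* if every $u_i$ equals $b$ on all instances within distance $R$ of $x$.

We define a reply $A(z,x)$ that does not depend on the outcome of the $u_i$. Let $j=g_1(x)+\dots+g_{m-1}(x)$. If $G(z;j)=G(z;j+1)$, then $A(z,x)$ is this common value. Otherwise it is $*$.

**Lemma 2.** *If $x$ is regular, then for every $z$ the reply $A(z,x)$ to $\mathrm{IBQ}(z,x)$ is legal for radius 1. If $x$ is $b$-stable, then $(z^*,x)$ is $R$-deep and $f(z^*,x)=b$.*

*Proof.* For regular $x$ the sequence $g_i(x)$ is nonincreasing. Hence $u_i(x)=1$ for $i\le j$, and $u_i(x)=0$ for $i\ge j+2$. So $f(z,x)$ is $G(z;j)$ or $G(z;j+1)$, according to the value of $u_{j+1}(x)$. If these differ, then $(z,x)$ has distance 1 to the boundary by property 1. The second statement follows from property 2. □

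A *script* is a rule for answering queries that does not look at the outcome of the $u_i$. For each outcome, consider the teacher who gives the scripted reply when it is legal, and a truthful reply otherwise.

**Lemma 3.** *Suppose that each scripted reply is legal with probability at least $1-\eta$. Then, with probability at least $1-q\eta$, the learner's run against this teacher agrees with its run against the script for the first $q$ queries.*

*Proof.* Fix the learner's random bits. The scripted run is now a fixed sequence of queries and replies. The two runs agree until one of these replies is illegal, so the union bound applies. □

## 4 An Exponential Lower Bound for Depth 2

**Theorem 4.** *For radius 1 and any constant margin, learning monotone read-once threshold formulas of depth 2 on $n$ variables requires $2^{\Omega(n)}$ queries. This holds even if the learner may ask equivalence queries with read-once threshold formulas of any depth, with negations, and may output an arbitrary function at the end.*

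The proof has three parts. We first build a ladder that imitates a halfspace with weights 1 and 2. We then show that no single read-once formula imitates this halfspace everywhere, which supplies counterexamples that reveal almost nothing. Finally we show that no fixed output is correct for many targets.

### 4.1 The Ladder

Use the threshold cushion, so that $m=2R+1$. Let $t=\lfloor(n-m-1)/3\rfloor$ be large. The set $X$ has $2t$ variables of weight 1 and $t$ variables of weight 2. Write $w(x)$ for the total weight of $x\subseteq X$, so that $w(X)=4t$. Call $x$ *light* if $w(x)\le1.9t$ and *heavy* if $w(x)\ge2.1t$. Put
$$\pi=\frac1{8m},\qquad \Delta=\frac{\pi t}{20m},\qquad \lambda_i=1.9t+\frac{0.2\,t\,i}{m},\qquad \theta_i=\pi\lambda_i-2\Delta=\pi\lambda_{i-1}+2\Delta .$$

We form disjoint sets $S_1,\dots,S_m$ at random. Independently of the other variables, each $v\in X$ joins $S_i$ with probability $\pi w(v)$ for each $i$, and joins no set with the remaining probability. Let $u_i=Th_{\lceil\theta_i\rceil}(S_i)$. For $0<i<m$, let $g_i(x)=1$ if and only if $w(x)\ge\lambda_i$. The target (1) has depth 2.

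Call $x$ *typical* if $\bigl||x\cap S_i|-\pi w(x)\bigr|<\Delta$ for every $i$. By Hoeffding's inequality, a fixed $x$ fails to be typical with probability at most
$$\eta=2m\,e^{-2\Delta^2/(3t)}=2^{-\Omega(n)}.$$
For typical $x$,
$$w(x)\ge\lambda_i\ \Rightarrow\ |x\cap S_i|>\theta_i+\Delta,\qquad w(x)\le\lambda_{i-1}\ \Rightarrow\ |x\cap S_i|<\theta_i-\Delta. \tag{2}$$
We may assume $\Delta\ge R$. Thus a typical $x$ is regular. It is also 1-stable if heavy, and 0-stable if light.

### 4.2 Finding Counterexamples

**Lemma 5.** *Let $t\geq75$. Every read-once threshold formula $h$ on $X$ accepts a light instance or rejects a heavy one.*

*Proof.* We may assume that $h$ is monotone. Indeed, fixing its negated variables to 0 gives a monotone formula $h'\ge h$. A heavy instance rejected by $h'$ is rejected by $h$, and a light instance accepted by $h'$ has a subset accepted by $h$. Constants and single variables satisfy the lemma. So we may also assume that $h$ has a root gate, and that every gate is nonconstant and has at least two inputs.

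For a subformula $\varphi$, let $W(\varphi)$ be the total weight of its variables. Let $\alpha(\varphi)$ be the least weight of a set of variables that forces $\varphi=1$ when set to 1. Define $\beta(\varphi)$ in the same way for the value 0. It suffices to prove that $\min(\alpha(h),\beta(h))\le1.9t$.

For every variable $v$ of $\varphi$,
$$\alpha(\varphi)+\beta(\varphi)\le W(\varphi)+w(v). \tag{3}$$
This is clear for a leaf. A gate $Th_k$ with $d$ inputs is forced to 1 by any $k$ inputs, and to 0 by any $d-k+1$ inputs. Choose these two sets to overlap only in the input containing $v$. Apply induction to that input, and bound the cost of each other input by its total weight. This proves (3).

Now let $h=Th_k(h_1,\dots,h_d)$, and let $\ell$ of the $h_i$ be single variables of weight 1. Every other $h_i$ has $W(h_i)\ge2$.

*Case I: $\ell\ge t$.* Passing to the dual formula exchanges $\alpha$ with $\beta$ and $k$ with $d-k+1$, so assume $k\le(d+1)/2$. If $k\le\ell$, then $\alpha(h)\le k\le(3t+1)/2$. Otherwise let $\omega\ge2$ be the average of $W(h_i)$ over the other $d-\ell$ inputs. Forcing the $k$ inputs of least weight gives
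$$\alpha(h)\le\ell+(k-\ell)\omega\le\ell+\frac{(d-\ell)\omega}{2}-\frac{(\ell-1)\omega}{2}\le\ell+\frac{4t-\ell}{2}-(\ell-1)\le1.5t+1 .$$

*Case II: $\ell<t$.* Let $a=\sum_i\alpha(h_i)$ and $b=\sum_i\beta(h_i)$. By (3), $a+b\le4t+2d$. An input that is a single variable contributes $2W(h_i)$ to $a+b$, and these inputs have total weight at most $3t$. Any other input contributes at most $1.5W(h_i)$, by (3) for its lightest variable. Hence we also have $a+b\le7.5t$.

Choosing the cheapest inputs gives $\alpha(h)\le ka/d$ and $\beta(h)\le(d-k+1)b/d$. Therefore
$$\min(\alpha(h),\beta(h))\le\sqrt{\alpha(h)\beta(h)}\le\Bigl(1+\frac1d\Bigr)\frac{a+b}{4}.$$
For $2\le d\le t$, this is at most $(1+1/d)(t+d/2)$. That expression is convex in $d$ and equals $1.5(t+1)$ at both endpoints. For $d>t$, the bound is at most $15(t+1)/8$.

All the bounds obtained are at most $1.9t$ when $t\ge75$. □

*Conclusion of the proof of Theorem 4.* The script answers IBQs by $A$. Given an equivalence query $h$, it applies Lemma 5 to $h(z^*,\cdot)$ to obtain an instance $x$, and returns $(z^*,x)$. By Lemma 2, each scripted reply is legal if the $x$ involved is typical. So Lemma 3 applies.

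Let $p$ be the probability that a fixed function is $R$-correct for the random target. Draw two independent targets $f$ and $f'$, and let $x=S_1\cup\dots\cup S_m$ be formed from the sets of $f$. With probability at least $1-2\eta$, the instance $X$ is typical for $f$ and the instance $x$ is typical for $f'$.

Suppose this happens. Since $x\cap S_i=X\cap S_i$, (2) shows that $x$ is 1-stable for $f$. Also $w(x)\le2m(4\pi t+\Delta)<1.9t$, so $x$ is 0-stable for $f'$. By Lemma 2, no function is $R$-correct for both targets. Hence $p^2\le2\eta$.

The output of a scripted run is independent of the target. So a learner making at most $q$ queries succeeds with probability at most $q\eta+\sqrt{2\eta}$. This forces $q=2^{\Omega(n)}$. □

## 5 Arbitrary Hypotheses

With unrestricted hypotheses and unlimited computation, the halving algorithm learns read-once formulas from polynomially many equivalence queries. A lower bound for general hypotheses must therefore be computational.

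Call a class *learnable with a perfect teacher* if it is exactly learnable from ordinary membership queries and equivalence queries with circuits. The time must be polynomial in the number of variables $n$ and a given size bound $s$.

**Theorem 6.** *Consider polynomial-time learning from IBQs and equivalence queries, with radius 1 and any constant margin.*

1. *If monotone read-once AND/OR formulas are learnable, then all AND/OR formulas are learnable with a perfect teacher. Read-once formulas of depth $d+7$ suffice for formulas of depth $d\ge1$. The same holds for threshold formulas.*
2. *If monotone read-once threshold formulas of depth 3 are learnable, then DNF formulas are learnable with a perfect teacher.*

Let $H(y_1,\dots,y_n)$ be an unknown formula of size at most $s$. The set $X$ will consist of $2n$ disjoint blocks $X_\ell$, one for each literal $\ell$. Their common size is polynomial in $n+s$ and does not otherwise depend on $H$. An assignment $y$ is encoded by $E(y)$, the union of the blocks of its true literals.

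**Lemma 7.** *Suppose that every $H$ in some class has a ladder on $X$ with these properties:*

- *(a) Each $g_i(x)$ can be computed from $n,s,i,x$ in polynomial time, with at most one membership query to $H$.*
- *(b) Each fixed $x$ is regular with probability $1-2^{-\Omega(n+s)}$.*
- *(c) For every outcome and every $y$, the instance $E(y)$ is $H(y)$-stable.*

*If the resulting targets (1) are learnable in polynomial time with radius 1 and margin $R$, then the class is learnable with a perfect teacher.*

*Proof.* Run the given learner up to its time bound, answering IBQs by $A$. This is possible by (a). When it asks an equivalence query $h$, ask the perfect teacher about $h'(y)=h(z^*,E(y))$. If the reply is "yes," we are done. If the reply is a counterexample $y$, return $(z^*,E(y))$. This is always legal, by (c) and Lemma 2. If the learner outputs $h$, output $h'$. Again by (c) and Lemma 2, $h'=H$ whenever $h$ is $R$-correct.

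The simulation never draws the $u_i$, so its replies form a script. By (b) and Lemmas 2 and 3, it succeeds with probability at least $2/3-\mathrm{poly}(n+s)2^{-\Omega(n+s)}$. This is at least $1/2$ after increasing $s$ by a constant if necessary. Testing the output with an equivalence query, and repeating once on failure, raises the probability to $3/4$. □

### 5.1 A Ladder for Any Formula

Regard the $2n$ literals as independent variables, and let $H^+$ be $H$ read as a monotone formula in them. Define the monotone formula
$$\hat H=\bigvee_{v=1}^n(y_v\wedge\bar y_v)\ \vee\ \Bigl(H^+\wedge\bigwedge_{v=1}^n(y_v\vee\bar y_v)\Bigr).$$
Its value is 1 if some pair $(y_v,\bar y_v)$ is $(1,1)$. Otherwise its value is 0 if some pair is $(0,0)$. In the remaining case its value is $H(y)$. So $\hat H$ can be evaluated anywhere with at most one membership query. It has at most $s+4n$ leaves.

Let $M=s+4n+R$ and $L_i=(2M)^i$. A *gadget of level $i$* for the literal $\ell$ is an OR of $M$ ANDs, each on $L_i$ variables of $X_\ell$. Obtain $u_i$ from $\hat H$ by replacing every leaf with its own gadget of level $i$. The variables of all the gadgets in $u_1,\dots,u_m$ are drawn from their blocks uniformly without replacement. Blocks of size $mM^2L_m$ suffice, and this is polynomial because $m$ is constant. The $u_i$ are monotone, read-once, and on disjoint variables.

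Given $x$, let $\zeta_\ell$ be its fraction of zeros in $X_\ell$. For $0\le i\le m$, define an input $a^i$ of $\hat H$ by
$$a^i_\ell=1\iff\zeta_\ell\le\frac1{2L_i}.$$
Put $g_i(x)=\hat H(a^i)$ for $0<i<m$. Property (a) holds.

For (b), fix $x$ and consider a gadget of level $i$ for $\ell$. The gadget is 0 only if each of its ANDs contains a zero. If $a^i_\ell=1$, a union bound over the choice of one position in each AND shows that this has probability at most
$$(L_i\zeta_\ell)^M\le2^{-M}.$$
If $a^{i-1}_\ell=0$, then $\zeta_\ell>M/L_i$, and the gadget is 1 with probability at most
$$M(1-\zeta_\ell)^{L_i}\le Me^{-M}.$$
Thus, except with probability at most $mM^22^{-M}$, every gadget of every level $i$ has a value between $a^i_\ell$ and $a^{i-1}_\ell$. Monotonicity then gives $\hat H(a^i)\le u_i(x)\le\hat H(a^{i-1})$, so $x$ is regular.

For (c), note that $E(y)$ is constant on each block. Since $M>R$ and $L_i>R$, flipping at most $R$ bits changes no gadget. So every $u_i$ keeps the value $H(y)$.

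### 5.2 A Ladder of Depth 2 for DNF

Let $H$ be a DNF with at most $s$ terms. We may assume that $n\ge2$ and that each term has between 1 and $n$ literals. For $\tau\in[0,1]$ and a vector $p\in[0,1]^{2n}$ indexed by the literals, form the following list of conditions.

- (O) For each variable, $sn+1$ copies of $\ p_{y_v}+p_{\bar y_v}\ge1+(1+\tau)/10$.
- (F) For each literal, $s$ copies of $\ p_\ell\ge1-(1-\tau)/(10n)$.
- (T) For each term $T$, one copy of $\ \sum_{\ell\in T}p_\ell\ge|T|-(2-\tau)/10$.

Let $\Phi_\tau(p)=1$ if at least $sn+1$ conditions in the list hold, and $\Phi_\tau(p)=0$ otherwise.

We claim that one membership query suffices to evaluate $\Phi_\tau(p)$. If some condition (O) holds, the value is 1. Otherwise at most one literal of each variable satisfies (F). If fewer than $n$ literals do, then at most $s(n-1)+s$ conditions hold, and the value is 0.

In the remaining case, the literals satisfying (F) define an assignment $y$ and account for $sn$ conditions. The true literals of $y$ have $p_\ell\ge1-1/(10n)$. Its false literals have $p_\ell<1.2-0.9=0.3$. So (T) holds exactly for the terms satisfied by $y$, and $\Phi_\tau(p)=H(y)$. This proves the claim. In particular, $\Phi_\tau(p)=H(y)$ for every $\tau$ when $p$ is the vector of literal values of $y$.

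Let $\delta=1/(20mn)$ and $L=(s+n+R)/\delta^2$. To obtain $u_i$, take $\Phi_\tau$ with $\tau=(i-\frac12)/m$. Replace each occurrence of $p_\ell$, in each copy of each condition, by the fraction of ones in its own sample of $L$ variables from $X_\ell$. All the samples are drawn uniformly without replacement and are disjoint, for which blocks of polynomial size suffice. The samples have equal size, so every condition becomes a zero–one threshold gate. Hence $u_i$ is a monotone read-once threshold formula of depth 2.

Suppose that on some instance all the sample fractions are within $\delta$ of the corresponding entries of a vector $p$. The left sides of (O), (F) and (T) are then off by at most $2\delta$, $\delta$ and $n\delta$. Increasing $\tau$ by $1/(2m)$ increases the right sides by $n\delta$, $\delta$ and $n\delta$. Therefore, on that instance,
$$\Phi_{i/m}(p)\le u_i\le\Phi_{(i-1)/m}(p). \tag{4}$$

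Let $p(x)$ list the fractions of ones of $x$ in the blocks, and put $g_i(x)=\Phi_{i/m}(p(x))$ for $0<i<m$. The claim gives (a). For fixed $x$, each of the polynomially many samples deviates from $p(x)$ by more than $\delta$ with probability at most $2e^{-2(s+n)}$. So (4) gives (b). Within distance $R$ of $E(y)$, every sample fraction is within $R/L\le\delta$ of the value of its literal under $y$. Applying (4) to the vector of these values gives (c).

*Conclusion of the proof of Theorem 6.* For part 1, apply Lemma 7 to the ladder of Section 5.1 with the AND/OR cushion. The formula $\hat H$, the gadgets and the cushion add only AND and OR gates, and at most $2+2+3$ levels. For part 2, use the ladder of Section 5.2 with the threshold cushion. □

### 5.3 Consequences

A class that is learnable with a perfect teacher is polynomially predictable from random examples and membership queries [1]. We combine this with two results of Angluin and Kharitonov [4]. First, Boolean formulas are not predictable in this sense if any one of the following is intractable: inverting RSA, factoring Blum integers, or recognizing quadratic residues modulo a composite. Second, if there are one-way functions secure against polynomial-size circuits, then DNF is polynomially predictable with membership queries only if it is so without them.

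**Corollary 8.** *The following hold for every constant radius $r\ge1$.*

1. *Under any of the three number-theoretic assumptions above, monotone read-once AND/OR formulas are not learnable in polynomial time from IBQs and equivalence queries. Hence neither are read-once threshold formulas.*
2. *If one-way functions as above exist and DNF is not polynomially predictable from random examples, then the same holds for monotone read-once threshold formulas of depth 3.*
3. *Without any assumption, monotone read-once AND/OR formulas of depth 8 are not learnable from polynomially many IBQs alone.*

*Proof.* Parts 1 and 2 follow from Theorem 6 and the results just quoted. For part 3, run the simulation of Lemma 7 once, with the ladder of Section 5.1 and a query bound in place of the time bound. It would identify any conjunction of $n$ literals, with probability at least $1/2$, from polynomially many membership queries. This is impossible, because such a conjunction accepts one arbitrary point out of $2^n$. □

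The hardness of DNF assumed in part 2 follows, for example, from the existence of local pseudorandom generators of arbitrary polynomial stretch [7].

## 6 Read-Once Disjunctions

The situation is different when the top gate of a depth-2 formula is an OR. In this section $R=r$.

**Theorem 9.** *For every constant radius $r$, monotone read-once disjunctions of zero–one threshold functions are learnable in polynomial time from IBQs alone. With negated variables allowed, they are learnable in polynomial time from IBQs and equivalence queries.*

Let gate $j$ have variable set $S_j$ and threshold $k_j$. Gates that are always false can be dropped. A target that is always true is disposed of by the first query of each algorithm. So assume $1\le k_j\le|S_j|$.

The *excess* of gate $j$ at $x$ is the number of its true literals minus $k_j-1$, or 0 if this difference is negative. Let $e(x)$ be the sum of the excesses. Then $x$ is negative exactly when $e(x)=0$, and a positive $x$ has distance $e(x)$ to the boundary. We store all replies, and say that $x$ *passes* if $\mathrm{IBQ}(x)\ne1$. The only fact we use about the replies is
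$$e(x)=0\ \Rightarrow\ x\text{ passes}\ \Rightarrow\ e(x)\le r. \tag{5}$$

### 6.1 The Monotone Case

If $\mathrm{IBQ}(\emptyset)=1$, output "always true." Otherwise give $S_j$ the *capacity* $k_j-1$. Let $S_0$ be the set of irrelevant variables, with capacity $|S_0|$. We call $S_0,S_1,\dots$ *classes*. The negative instances are the sets that exceed no capacity, that is, the independent sets of a partition matroid. A *basis* is a set that fills every class exactly to capacity. If $O$ is a union of classes with total capacity $c(O)$, then
$$e(x)\ge|x\cap O|-c(O), \tag{6}$$
with equality when $O$ consists of the classes that $x$ overfills.

We first find a set close to a basis. Start with $y=\emptyset$. As long as possible, replace $y$ by a passing $y'$ with $|y'|=|y|+1$ and $|y\setminus y'|\le r$. By (5), the final $y$ becomes negative after at most $r$ deletions. Extend the resulting set to a basis $y^*$. If $|y^*|>|y|$, then a subset of $y^*$ would allow another step. Hence $|y^*\setminus y|\le|y\setminus y^*|\le r$. So $y^*$ belongs to the polynomial-size list
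$$\mathcal B=\{b:\ |b\setminus y|\le r,\ |y\setminus b|\le r\}.$$

For $b\in\mathcal B$ and an instance $x$, a *matching* is a set of disjoint pairs $(v,v')$ with $v\in b\setminus x$ and $v'\in x\setminus b$. It is *complete* if it covers $x\setminus b$. Let $b[\mu]$ be the result of replacing $v$ by $v'$ in $b$ for every pair of the matching $\mu$. Call $\mu$ *good* if $b[\nu]$ passes for every $\nu\subseteq\mu$ with $|\nu|\le3r+1$.

The hypothesis $h$ evaluates $x$ as follows. For each passing $b\in\mathcal B$, start with the empty matching $\mu$. As long as possible, replace $\mu$ by a good $\mu'$ with $|\mu'|=|\mu|+1$ and $|\mu\setminus\mu'|\le4r$. Set $h(x)=0$ if one of these searches ends in a complete matching, and $h(x)=1$ otherwise.

This procedure needs only the replies within distance $8r+2$ of $y$. The learner asks all these queries in advance and outputs $h$ as a polynomial-size circuit.

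**Lemma 10.** *If $e(x)>r$ then $h(x)=1$, and if $e(x)=0$ then $h(x)=0$.*

*Proof.* Suppose that $e(x)>r$, and let $O$ be the union of the classes that $x$ overfills. Let $\mu$ be a complete matching for some $b\in\mathcal B$. Since $b[\mu]\supseteq x$, we have $|b[\mu]\cap O|\ge c(O)+r+1$. Since $|y^*\setminus b|\le2r$, we have $|b\cap O|\ge c(O)-2r$. Each pair changes this count by at most 1. So some $\nu\subseteq\mu$ with at most $3r+1$ pairs already gives $|b[\nu]\cap O|\ge c(O)+r+1$. By (5) and (6), $\mu$ is not good. Hence $h(x)=1$.

Now suppose that $e(x)=0$, and take $b=y^*$. Call a pair *wrong* if its two variables lie in different classes. A matching with no wrong pairs is good, because every $b[\nu]$ is a basis. Such a matching also extends to a complete one with no wrong pairs, because in each class $b\setminus x$ is at least as large as $x\setminus b$.

A good matching has at most $4r$ wrong pairs. To see this, put each class into $O$ independently with probability $1/2$. A wrong pair has $v\notin O$ and $v'\in O$ with probability $1/4$. If there are more than $4r$ wrong pairs, then for some $O$ there are $r+1$ pairs of this kind. For the set $\nu$ of these pairs, $b[\nu]$ does not pass, by (5) and (6).

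So from an incomplete good matching $\mu$ we can delete the wrong pairs and extend the rest to a good matching of size $|\mu|+1$. The search therefore ends in a complete matching, and $h(x)=0$. □

### 6.2 Negated Variables

A *split* of a $q$-uniform hypergraph is a partition $(V_1,V_2)$ of its vertices such that every $q$-subset of $V_1$ is an edge and no $q$-subset of $V_2$ is. We call $V_1$ its *complete side*. Sloan and Turán showed that for fixed $q$ all splits can be listed in polynomial time [12, proof of Lemma 1].

Put $t=4r+1$. The first equivalence query is "always true." Unless this ends the process, it gives a negative instance $a$. From then on the hypothesis is the disjunction of a *pool* of functions, which initially contains all conjunctions of at most $t$ literals. On a negative counterexample we delete every member of the pool that accepts it. Members that imply $f$ are never deleted. In particular, every gate that is true at a positive counterexample has $k_j>t$.

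Call gate $j$ *wide* if $|S_j|-k_j+1>r$, and *narrow* otherwise.

**Lemma 11.** *From a positive counterexample $x$, one can compute in polynomial time a list of functions that contains the following.*

1. *Every wide gate that is true at $x$.*
2. *For every nonempty set $J$ of at most $r+1$ narrow gates true at $x$, a function $\varphi_J\le f$ that accepts every instance at which the gates of $J$ have total excess greater than $r$.*

*Proof.* Start at $a$. As long as possible, move to a passing instance within distance $2r+1$ that is strictly closer to $x$. By (5), the final instance is within distance $r$ of a negative one. From that negative instance, flip bits toward $x$ one at a time for as long as $f$ can be kept at 0. At most $r$ flips are possible, since $r+1$ of them would have allowed another move.

So within distance $2r$ of the final instance there is a negative $y$ at which every flip toward $x$ makes $f$ true. A gate $j$ that is true at $x$ has a literal that is true at $x$ and false at $y$. Flipping it must make that gate true, so the gate has exactly $k_j-1$ true literals at $y$. Let $T_j$ and $F_j$ be the variables of its true and false literals at $y$.

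The algorithm tries all polynomially many candidates for $y$, and all choices of the constant-size sets $D$ and $U$ below. It suffices to analyze the correct choices.

*Wide gates.* Choose $D\subseteq T_j$ with $|D|=t$, and $U\subseteq F_j$ with $|U|=r+1$. On the variables outside $U$, let an $(r+1)$-set $Q$ be an edge if $y\oplus U\oplus Q$ passes. If $Q\subseteq T_j$, this instance is negative. If $Q\cap T_j=\emptyset$, gate $j$ has excess at least $r+1$ there. So $T_j$ is the complete side of a split.

On the variables outside $D$, let a $t$-set $Q$ be an edge if both of the following hold:

- (i) $\mathrm{IBQ}(y\oplus P)=1$ for every $(r+1)$-subset $P$ of $Q$;
- (ii) $y\oplus Q\oplus D$ passes.

Every $t$-subset of $F_j$ is an edge. Now let $Q$ be disjoint from $F_j$ and satisfy (i). Let $Q'$ consist of those variables of $Q$ whose literal in the target is false at $y$. Then $|Q\setminus Q'|\le r$, since flipping only variables outside $Q'$ leaves $y$ negative. Let $Q''$ be a maximal subset of $Q'$ with $y\oplus Q''$ negative. Flipping any subset of $Q''$ also leaves $y$ negative, so $|Q''|\le r$ by (i).

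By maximality, $e(y\oplus Q')=|Q'\setminus Q''|\ge t-2r$, and all this excess is in gates other than $j$. Flipping $Q\setminus Q'$ lowers it by at most $r$, and flipping $D$ affects only gate $j$. So $e(y\oplus Q\oplus D)\ge t-3r=r+1$, and (ii) fails. Thus $F_j$ is also the complete side of a split.

We list all the splits of both hypergraphs. For each pair of disjoint complete sides $T$ and $F$, we output the gate on $T\cup F$ with threshold $|T|+1$ whose literals at $y$ are true on $T$ and false on $F$. One of these is gate $j$.

*Narrow gates.* Choose $U=\bigcup_{j\in J}F_j$, which has at most $r(r+1)$ elements. At $y^+=y\oplus U$, all the literals of the gates in $J$ are true. Let $\varphi_J(x')=1$ if and only if $\mathrm{IBQ}(y^+\oplus Q)=1$ for every set $Q$ of at most $|U|$ variables on which $x'$ and $y^+$ differ. These polynomially many queries are asked in advance.

If the gates of $J$ have total excess greater than $r$ at $x'$, then they do at each such $y^+\oplus Q$. So $\varphi_J(x')=1$. If $x'$ is negative, then it falsifies at least $|F_j|$ literals of each gate $j\in J$. Let $Q$ consist of the variables of exactly $|F_j|$ such literals for each $j\in J$. At $y^+\oplus Q$ the gates of $J$ are false, and the other gates are as at $y$. So this instance is negative, and $\varphi_J(x')=0$. □

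*Conclusion of the proof of Theorem 9.* The monotone case follows from Lemma 10. In the general case, add the list of Lemma 11 to the pool after each positive counterexample $x$. If a wide gate is true at $x$, then it was not in the pool, and it now stays there permanently. Otherwise, since $e(x)>r$, some set $J$ of at most $r+1$ narrow gates true at $x$ has total excess greater than $r$. No function with the properties of $\varphi_J$ was in the pool, and one now stays there permanently.

So there are $O(n^{r+1})$ positive counterexamples, and only polynomially many functions are ever added. Each negative counterexample deletes at least one of them. □

## 7 Some Open Problems

Theorem 4 treats depth 2 when the hypotheses are read-once, and Theorem 6 treats depth 3 when they are circuits. We have not settled the case in between. Are read-once threshold formulas of depth 2 learnable from IBQs and equivalence queries with circuits? For AND/OR formulas, the least depth at which learning becomes hard is also unknown.

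The algorithms of Section 6 output circuits. Can they be made proper? Because they use only (5), they tolerate a teacher who falsely answers 0 near the boundary. It would be interesting to handle lies in both directions.

Finally, the ladders of Section 5 use blocks whose size is a large polynomial. How small can the blocks be? A tighter reduction would give stronger lower bounds on running time.
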